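# Undominated Liftings of Minimal Inequalities Are Sequential after Adding Columns

Claude

*Autonomous unpublished manuscript*

Lifting integer variables one at a time can miss inequalities that are obtained by lifting them simultaneously. We show that auxiliary columns close this gap for minimal inequalities of the continuous semi-infinite relaxation, where the basic variables range over the set $S$ of integral points of a rational polyhedron and the lifted variables have no upper bounds. Every undominated lifting to finitely many integer variables is produced by sequential lifting, in any order, once finitely many suitable auxiliary variables have been lifted. It follows that every minimal lifting is a limit of sequential liftings, which are extreme among all liftings. For $S=\mathbb Z^n$ and a fixed minimal inequality, polynomially many auxiliary columns suffice. For $S=\{0,1\}$, two variables can require arbitrarily many.

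*Subject classifications:* integer programming; cutting planes; lifting.

## 1. Introduction

There are two classical ways to extend a valid inequality to variables that had been fixed at zero. *Sequential lifting* (Padberg 1973) introduces them one at a time, each with the best coefficient that the earlier choices allow. *Simultaneous lifting* (Zemel 1978) chooses all coefficients together, and it is strictly more powerful. For instance, sequential lifting of a knapsack cover gives only integral coefficients, whereas some facets that arise from covers have fractional ones (Balas and Zemel 1978). One could add items to the knapsack, lift them first, and delete them at the end, but the coefficients would still be integral. In this paper we show that, for inequalities derived from maximal $S$-free convex sets, the same device removes the difference between the two methods. We use the framework of Dey and Wolsey (2010a) and Conforti et al. (2011), which we now recall.

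Throughout, $S=P\cap\mathbb Z^n$ for a rational polyhedron $P$, the set $\operatorname{conv}(S)$ is full-dimensional, and $f\in\operatorname{conv}(S)\setminus\mathbb Z^n$. The model is

$$x=f+\sum_{r\in\mathbb R^n}rs_r+\sum_{r\in\mathbb R^n}ry_r,\qquad x\in S,\quad s_r\in\mathbb R_+,\quad y_r\in\mathbb Z_+, \tag{1}$$

where $s$ and $y$ have finite support. A pair $(\psi,\pi)$ of real functions on $\mathbb R^n$ is *valid* if every solution of (1) satisfies

$$\sum_r\psi(r)s_r+\sum_r\pi(r)y_r\ge1. \tag{2}$$

Setting $y=0$ gives the continuous relaxation

$$x=f+\sum_{r\in\mathbb R^n}rs_r,\qquad x\in S,\quad s_r\in\mathbb R_+, \tag{3}$$

for which validity of a function $\psi$ is defined in the same way. A valid function or pair is *minimal* if no other valid one lies pointwise below it. It is *extreme* if it is not the midpoint of two distinct valid ones.

We fix a minimal valid function $\psi$ for (3). A *lifting* of $\psi$ is a function $\pi$ such that $(\psi,\pi)$ is valid. It is a *minimal lifting* if no other lifting lies below it.

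Consider a finite list $L=((q_1,\mu_1),\dots,(q_p,\mu_p))$ of columns $q_j\in\mathbb R^n$ and coefficients $\mu_j\in\mathbb R$, with repetitions allowed. We call $L$ *valid* if $\sum_r\psi(r)s_r+\sum_j\mu_jy_j\ge1$ holds for all solutions of

$$x=f+\sum_{r\in\mathbb R^n}rs_r+\sum_{j=1}^pq_jy_j,\qquad x\in S,\quad s_r\in\mathbb R_+,\quad y\in\mathbb Z^p_+. \tag{4}$$

For a valid list $L$ and a column $d$, let $\pi_L(d)$ be the least $\mu$ such that $L$ stays valid when $(d,\mu)$ is appended. To *lift* $d$ is to append $(d,\pi_L(d))$. Starting from the empty list, every sequence of columns receives coefficients in this way.

For the empty list, $\pi_L$ is the function $\pi_l$ studied by Conforti et al. (2011). If $\pi_l$ is a lifting, then it is the only minimal one and the order of the columns is irrelevant. Otherwise, the outcome depends on the order. Model (1) contains a variable for every possible column, including columns that do not occur in the tableau at hand. This suggests a question: *which coefficients can the given columns receive if other columns may be lifted before them?*

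Given columns $d_1,\dots,d_k$, call $\lambda\in\mathbb R^k$ *valid* if the list of pairs $(d_j,\lambda_j)$ is valid. Call it *undominated* if it is valid and no other valid vector $\lambda'$ satisfies $\lambda'\le\lambda$.

**Theorem 1.** *Let $\psi$ be a minimal valid function for (3), and let $\lambda$ be undominated for the columns $d_1,\dots,d_k$. There is a finite sequence of columns $q_1,\dots,q_p$ such that lifting $q_1,\dots,q_p$, and then $d_1,\dots,d_k$ in any order, gives each $d_j$ the coefficient $\lambda_j$. Each $q_i$ lies on one of the segments $[0,d_j]$ or is a nonnegative integral combination of $d_1,\dots,d_k$.*

Setting the auxiliary variables back to zero leaves the prescribed inequality. The vector $\lambda$ need not define a facet, and $f$, $\psi$, and the columns need not be rational. The auxiliary columns depend on $\lambda$, and we make no claim about the cost of finding them.

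We prove Theorem 1 in §2. In §3 we deduce that every minimal lifting is a limit of liftings obtained sequentially. When $S=\mathbb Z^n$, these can also match it exactly on any given finite set. We then study how many auxiliary columns are needed.

Most work on liftings of $\psi$ concerns uniqueness of the minimal lifting (Basu et al. 2013, Averkov and Basu 2015, Basu and Paat 2015). Closest to our setting, Dey and Wolsey (2010b) and Basu et al. (2019) lift one column first and give conditions under which this determines a minimal lifting.

Our approximation result has counterparts in the pure integer model. For rational $f$, extreme functions are dense among the continuous minimal functions of the Gomory–Johnson problem. This is due to Basu et al. (2018) for one row and to Lebair and Basu (2018) for several rows. Köppe and Zhou (2018) give a one-row version that preserves the values on a rational grid. These constructions change the function near the origin, so they do not preserve the coefficients of the continuous variables. Ours keeps $\psi$ fixed and allows every $S$ and $f$ as above. On the other hand, it applies only to liftings of a minimal $\psi$.

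## 2. Sequential Lifting and $S$-Free Convex Sets

We call a convex set *$S$-free* when its interior is disjoint from $S$. Minimality of $\psi$ enters through the following description.

**Theorem 2 (Basu et al. 2010).** *There are $a_1,\dots,a_t\in\mathbb R^n$ such that $\psi(r)=\max_ia_ir$ and*

$$B=\{x\in\mathbb R^n\mid a_i(x-f)\le1,\ i=1,\dots,t\}$$

*is a maximal $S$-free convex set. Moreover, for each $i$ there is $x^i\in S$ with $a_i(x^i-f)=1$ and $a_j(x^i-f)<1$ for all $j\ne i$.*

Inequalities between vectors, including strict ones, are meant in every coordinate, and $\mathbf 1$ is the vector of all ones. Define the linear map

$$g(d,\mu)=(\mu-a_1d,\dots,\mu-a_td)\in\mathbb R^t.$$

Thus $g(d,\mu)\ge0$ exactly when $\mu\ge\psi(d)$. Let $\sigma(x)=g(x-f,1)$ be the vector of slacks of $x$ in the description of $B$. With a list $L$ we associate the polyhedron

$$B(L)=\Big\{(x,y)\in\mathbb R^{n+p}\ \Big|\ \sum_{j=1}^py_j\,g(q_j,\mu_j)\le\sigma(x)\Big\}.$$

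For $p=1$, this is the set $B(\lambda)$ of Conforti et al. (2011). It is convenient to work in the space of slacks, whose dimension does not grow with the list. Let

$$\Omega=\{z\in\mathbb R^t\mid z<\sigma(x)\text{ for some }x\in S\}.$$

The set $\Omega$ is open, and $z'\le z\in\Omega$ implies $z'\in\Omega$. In particular,

$$z\in\operatorname{cl}(\Omega)\text{ and }\delta>0\quad\Longrightarrow\quad z-\delta\mathbf 1\in\Omega. \tag{5}$$

A *monoid* is a set that contains $0$ and is closed under addition. We call a monoid in $\mathbb R^t$ *admissible* if it is disjoint from $\Omega$. By the two properties of $\Omega$, admissibility is preserved when generators are increased and when we pass to limits of generators.

Since $P$ is rational, $S=V+W$ for a finite set $V\subseteq S$ and a finitely generated monoid $W\subseteq\mathbb Z^n$ (Meyer 1974). Let $M_0=\{g(-w,0)\mid w\in W\}$. Let $M(L)$ be the monoid generated by $M_0$ and the vectors $g(q_j,\mu_j)$. It is finitely generated.

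The next lemma restates Theorem 4 of Conforti et al. (2011) for several columns.

**Lemma 3.** *The following are equivalent:* (i) *$L$ is valid;* (ii) *$B(L)$ is $(S\times\mathbb Z_+^p)$-free;* (iii) *$M(L)$ is admissible.*

**Proof.** Fix $(x,y)\in S\times\mathbb Z^p_+$. Because $\psi$ is subadditive and positively homogeneous, the least value of $\sum_r\psi(r)s_r$ over the corresponding solutions of (4) is $\psi(x-f-\sum_jq_jy_j)$. Hence one of these solutions violates the inequality if and only if

$$a_i(x-f)+\sum_j(\mu_j-a_iq_j)y_j<1,\qquad i=1,\dots,t.$$

This says that $\sum_jy_jg(q_j,\mu_j)<\sigma(x)$, that is, that $(x,y)$ is interior to $B(L)$. So (i) and (ii) both say that the vectors $g(q_j,\mu_j)$ generate an admissible monoid. Adding $M_0$ makes no difference: for $w\in W$, the inequality $z+g(-w,0)<\sigma(x)$ is the same as $z<\sigma(x+w)$, and $x+w\in S$. $\square$

The following observation is the idea behind Theorem 5 of Conforti et al. (2011).

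**Lemma 4.** *There is $\varepsilon>0$ such that every $z\notin\Omega$ with $z<\varepsilon\mathbf 1$ is nonnegative.*

**Proof.** Choose $\varepsilon>0$ with $\varepsilon\le\sigma_j(x^i)$ for all $j\ne i$. If $z<\varepsilon\mathbf 1$ and $z_i<0$, then $z<\sigma(x^i)$. $\square$

We keep this $\varepsilon$ from now on. The lemma shows in particular that $\Omega$ contains every $z<0$.

Let $L$ be valid. The values $\mu$ for which $M(L)+\mathbb Z_+g(d,\mu)$ is admissible form a closed set that contains $\psi(d)$ and is bounded below. So $\pi_L(d)$ is well defined. It cannot decrease when $L$ is extended. Since $g(d+r,\mu+\psi(r))\ge g(d,\mu)$ and $g(0,\mu)=\mu\mathbf 1$, we have

$$\pi_L(0)=0,\qquad \pi_L(d+r)\le\pi_L(d)+\psi(r). \tag{6}$$

Hence $\pi_L$ is Lipschitz, with a constant that depends only on $\psi$.

**Example.** Let $n=1$, $S=\{0,1\}$, $f=\frac12$, and $B=[0,1]$. Then $\psi(r)=2|r|$, $g(d,\mu)=(\mu-2d,\mu+2d)$, $M_0=\{0\}$, and

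$$\Omega=\{z\mid z<(0,2)\}\cup\{z\mid z<(2,0)\}. \tag{7}$$

Take $d_1=\frac52$, $d_2=-\frac32$, and $\lambda=(-1,1)$. The corresponding vectors are $g_1=(-6,4)$ and $g_2=(4,-2)$. Their nonnegative integral combinations have even coordinates and satisfy $2z_1+3z_2\ge0$. No point of $\Omega$ has both properties, so $\lambda$ is valid.

The points $y=(1,2)$ and $y=(2,3)$ are feasible with $s=0$, and both satisfy $\lambda y=1$. Hence $\lambda$ is undominated, and it is an extreme point of the set of valid vectors. However, $\pi_l(d_1)=-3$ and $\pi_l(d_2)=-1$. So neither order of lifting $d_1$ and $d_2$ produces $\lambda$.

To prove Theorem 1, we move an auxiliary column from $0$ toward some $d_j$ and stop when its lifting coefficient is about to conflict with $\lambda$. We need to know that a single constraint is responsible for stopping it. This is not automatic, because there are infinitely many constraints and the coefficients may be zero or negative. The next two lemmas deal with this point. A related attainment result for one column appears in Basu et al. (2013).

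We use Dickson's lemma (Dickson 1913): every infinite sequence in $\mathbb Z_+^u$ has an infinite nondecreasing subsequence.

**Lemma 5.** *Let $M$ be a finitely generated admissible monoid. For every $c\in\mathbb R^t$, the set $\{z\in M\mid z\le c\}$ is finite.*

**Proof.** We first show that every sequence $(z^\nu)$ in $M$ that is bounded above has a subsequence whose consecutive differences are nonnegative elements of $M$.

Write each $z^\nu$ in terms of the generators. By Dickson's lemma, we may assume that $z^{\nu'}-z^\nu\in M$ whenever $\nu<\nu'$. Passing to a further subsequence, we may assume that every coordinate is monotone, and hence is nonincreasing or convergent. Then $z^{\nu+1}-z^\nu<\varepsilon\mathbf 1$ for large $\nu$, and Lemma 4 gives $z^{\nu+1}-z^\nu\ge0$.

Now suppose that $M$ has infinitely many elements below $c$. We obtain a nondecreasing, and hence convergent, sequence of distinct elements whose consecutive differences lie in $M$. These differences are nonnegative, nonzero, and tend to $0$. They therefore form a bounded sequence in $M$ with no nondecreasing subsequence, contrary to what we just proved. $\square$

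**Lemma 6.** *Let $M\supseteq M_0$ be a finitely generated monoid, and let $b^\nu\to b$ in $\mathbb R^t$. Suppose that $M+\mathbb Z_+b$ is admissible and that no $M+\mathbb Z_+b^\nu$ is admissible. Then there are $\kappa\in\mathbb Z_+$ and $z\in M$ such that $\kappa b^\nu+z\in\Omega$ for infinitely many $\nu$.*

**Proof.** For every $\nu$ there are $\kappa_\nu\in\mathbb Z_+$, $z^\nu\in M$, $v^\nu\in V$, and $w^\nu\in W$ with $\kappa_\nu b^\nu+z^\nu<\sigma(v^\nu+w^\nu)$. Add $g(-w^\nu,0)$ to $z^\nu$ and pass to a subsequence. We may then assume that, for a fixed $v\in V$,

$$\kappa_\nu b^\nu+z^\nu<\sigma(v). \tag{8}$$

If $\kappa_\nu$ is constant along a subsequence, then $z^\nu$ is bounded above along it. By Lemma 5, some value of $z^\nu$ occurs infinitely often along this subsequence, and we are done.

Otherwise $\kappa_\nu\to\infty$. Let $c^1,\dots,c^u$ generate $M$. By (8), the vectors $\sigma(v)/\kappa_\nu-b^\nu$ lie in the closed cone $\operatorname{cone}(c^1,\dots,c^u)+\mathbb R^t_+$. So does their limit $-b$. Thus $b+\sum_j\alpha_jc^j\le0$ for some $\alpha_j\ge0$.

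By Dirichlet's approximation theorem, for every $\delta\in(0,1]$ there are integers $\kappa\ge1$ and $y_j\ge0$ with all $|y_j-\kappa\alpha_j|$ so small that

$$\kappa b+\sum_jy_jc^j\le\delta\mathbf 1.$$

By Lemma 5, applied to $M+\mathbb Z_+b$, only finitely many vectors occur on the left. Hence one of them is nonpositive, and by Lemma 4 it is zero. We have found $\kappa\ge1$ and $z\in M$ with $\kappa b+z=0$.

Now $\kappa b^\nu+z=\kappa(b^\nu-b)$ tends to $0$. It has a negative coordinate, because $b^\nu\ge b$ would make $M+\mathbb Z_+b^\nu$ admissible. By Lemma 4, it lies in $\Omega$ for all large $\nu$. $\square$

Fix $d_1,\dots,d_k$ and an undominated vector $\lambda$. Let $D$ be the matrix with columns $d_j$, and let $G$ be the matrix with columns $g(d_j,\lambda_j)$. Thus $Gm=g(Dm,\lambda m)$ for $m\in\mathbb Z^k_+$. We say that

- a list $L$ is *compatible* if $M(L)+G\mathbb Z_+^k$ is admissible;
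- a nonzero $m\in\mathbb Z^k_+$ is *absorbed* by $L$ if $Gm\ge z$ for some $z\in M(L)$.

The empty list is compatible. Every compatible list satisfies $\pi_L(Dm)\le\lambda m$ for all $m\in\mathbb Z^k_+$. A vector absorbed by $L$ is absorbed by every extension of $L$.

**Lemma 7.** *Let $L$ be compatible, and suppose that $\pi_L(d_j)<\lambda_j$ for some $j$. There are $\theta\in[0,1)$ and a nonzero $m\in\mathbb Z^k_+$ such that*

(i) *no nonzero $m'\in\mathbb Z^k_+$ with $m'\le m$ is absorbed by $L$;*

(ii) *the list obtained from $L$ by lifting $\theta d_j$ and then $Dm$ is compatible and absorbs $m$.*

**Proof.** Let $M=M(L)+G\mathbb Z^k_+$. For $\alpha\in[0,1]$, let $b(\alpha)=g(\alpha d_j,\pi_L(\alpha d_j))$. By (6), this vector depends continuously on $\alpha$. So the set

$$T=\{\alpha\in[0,1]\mid M+\mathbb Z_+b(\alpha)\text{ is admissible}\}$$

is closed. It contains $0$, because $b(0)=0$. It does not contain $1$, because otherwise $\lambda$ would stay valid when $\lambda_j$ is lowered to $\pi_L(d_j)$.

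Let $\theta=\max T$. Choose $\theta_\nu\in(\theta,1]$ tending to $\theta$, and put $b=b(\theta)$ and $b^\nu=b(\theta_\nu)$. By Lemma 6, there are $\kappa\in\mathbb Z_+$, $z\in M(L)$, and $m\in\mathbb Z^k_+$ such that

$$\kappa b^\nu+z+Gm\in\Omega\quad\text{for infinitely many }\nu. \tag{9}$$

Among all such triples, choose one with $\|m\|_1$ smallest. We have $m\ne0$, because $M(L)+\mathbb Z_+b^\nu$ is admissible by the definition of $\pi_L$.

Suppose that $0\ne m'\le m$ and $Gm'\ge z'$ for some $z'\in M(L)$. Then $(\kappa,z+z',m-m')$ also satisfies (9), contradicting the choice of $m$. This proves (i).

Let $L'$ be obtained from $L$ by lifting $\theta d_j$. Then $M(L')=M(L)+\mathbb Z_+b$, and $L'$ is compatible because $\theta\in T$. Hence $\pi_{L'}(Dm)\le\lambda m$. On the other hand, (9) gives $\kappa b+z+Gm\in\operatorname{cl}(\Omega)$. By (5),

$$(\kappa b+z)+g(Dm,\lambda m-\delta)\in\Omega\qquad\text{for every }\delta>0.$$

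Since $\kappa b+z\in M(L')$, we conclude that $\pi_{L'}(Dm)=\lambda m$. Lifting $Dm$ therefore adds exactly the generator $Gm$. The resulting list is compatible and absorbs $m$. $\square$

**Proof of Theorem 1.** Start from the empty list. As long as $\pi_L(d_j)<\lambda_j$ for some $j$, extend $L$ by the two columns of Lemma 7. Let $m^1,m^2,\dots$ be the vectors used in the successive rounds.

If $i<i'$, then $m^i$ is absorbed when round $i'$ begins. By Lemma 7(i), we cannot have $m^i\le m^{i'}$. By Dickson's lemma, the process stops.

The final list $L$ is compatible and satisfies $\pi_L(d_j)=\lambda_j$ for all $j$. Now lift $d_1,\dots,d_k$ in any order. Inductively, the current list is compatible, so the next column $d_j$ receives at most $\lambda_j$. It receives at least $\pi_L(d_j)=\lambda_j$, because the current list extends $L$. Appending $(d_j,\lambda_j)$ preserves compatibility, which completes the induction. $\square$

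**Example (Continued).** Lift the auxiliary column $1$ first. It receives the coefficient $0$, and $g(1,0)=(-2,2)=g_1+g_2$, so the list is compatible. Since $(-2,2)+g_2=(2,0)$ lies in $\operatorname{cl}(\Omega)$, the column $d_2$ now receives the coefficient $1$. Since $g_1+2g_2=(2,0)$, the column $d_1$ then receives $-1$. Thus the sequence $1,-\frac32,\frac52$ produces the inequality that both original orders miss.

## 3. Applications

We first carry Theorem 1 over to functions defined on all of $\mathbb R^n$. We then give an upper bound on the number of auxiliary columns for $S=\mathbb Z^n$, and show that no such bound holds for general $S$.

### 3.1. Density of Sequential Liftings

Let $q_1,q_2,\dots$ be a dense sequence in $\mathbb R^n$. Lift its terms in order, let $\mu_i$ be the coefficient of $q_i$, and let $L_p$ be the list after $p$ steps. The functions $\pi_{L_p}$ are nondecreasing in $p$ and bounded above by $\psi$. We call their limit $\pi$ a *sequential lifting* of $\psi$.

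The function $\pi$ satisfies (6). Also $\pi(q_i)=\mu_i$, because $\pi_{L_{i-1}}(q_i)=\mu_i$ and $g(q_i,\mu_i)\in M(L_p)$ for $p\ge i$.

**Lemma 8.** *A sequential lifting $\pi$ is a minimal lifting of $\psi$, and it is not the midpoint of two distinct liftings. If $\psi$ is extreme for (3), then $(\psi,\pi)$ is extreme for (1).*

**Proof.** Every finite list of pairs $(q_i,\mu_i)$ is valid. Every finite list of pairs $(r,\pi(r))$ is a limit of such lists, so it is valid too. Hence $\pi$ is a lifting.

If a lifting $\pi'$ satisfies $\pi'(q_i)\le\mu_i$ for $i\le p$, then $\pi'\ge\pi_{L_p}$ by the definition of $\pi_{L_p}$. In particular, $\pi'\le\pi$ implies $\pi'\ge\pi$. So $\pi$ is minimal.

Suppose that $\pi$ is the midpoint of liftings $\pi^1$ and $\pi^2$. If both agree with $\pi$ at $q_1,\dots,q_p$, then both are at least $\pi_{L_p}(q_{p+1})=\mu_{p+1}$ at $q_{p+1}$. So both agree with $\pi$ there as well. By induction, $\pi^1,\pi^2\ge\pi_{L_p}$ for all $p$, and therefore $\pi^1=\pi^2=\pi$.

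Finally, if $\psi$ is extreme, then two valid pairs with midpoint $(\psi,\pi)$ both have first component $\psi$, and the previous paragraph applies. $\square$

When $S=\mathbb Z^n$, every minimal lifting $\pi$ is periodic modulo $\mathbb Z^n$ and satisfies

$$\pi(r)+\pi(-f-r)=1\qquad\text{for all }r\in\mathbb R^n \tag{10}$$

(Johnson 1974; see also Yıldız and Cornuéjols 2016).

**Theorem 9.** *Let $\psi$ be a minimal valid function for (3), let $\pi$ be a lifting of $\psi$, and let $F\subset\mathbb R^n$ be finite.*

(i) *There is a sequential lifting $\pi'$ with $\pi'\le\pi$ on $F$.*

(ii) *If $\pi$ is minimal, then it is a limit of sequential liftings, uniformly on compact sets.*

(iii) *If $\pi$ is minimal and $S=\mathbb Z^n$, then for every $\delta>0$ there is a sequential lifting $\pi'$ with $\pi'=\pi$ on $F$ and $\sup_r|\pi'(r)-\pi(r)|<\delta$.*

**Proof.** (i) The valid vectors for the columns in $F$ that lie below $\pi|_F$ form a nonempty compact set. One with the least coordinate sum is undominated. Apply Theorem 1 to it, and continue the resulting sequence of columns with any dense sequence.

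(ii) The function $\pi$ satisfies $\pi(d+r)\le\pi(d)+\psi(r)$. Otherwise we could lower its value at $d+r$ to the right-hand side and still have a lifting, since $g(d+r,\pi(d)+\psi(r))\ge g(d,\pi(d))$. Hence $\pi$ is Lipschitz, with the same constant as the functions in (6).

Let $r_1,r_2,\dots$ be dense. By (i), there are sequential liftings $\pi^N$ with $\pi^N(r_i)\le\pi(r_i)$ for $i\le N$. By (6) and the Arzelà–Ascoli theorem, a subsequence converges uniformly on compact sets to a continuous function $\bar\pi$. This function is a lifting, and $\bar\pi\le\pi$ by continuity. Minimality gives $\bar\pi=\pi$.

(iii) Enlarge $F$ so that it contains a fine finite net of $[0,1]^n$. Consider the list of columns consisting of $d$ and $-f-d$ for each $d\in F$. Setting the two variables of one such pair to $1$ and all others to $0$ solves (4) with $x=0$. So the two coefficients add up to at least $1$ in every valid vector. By (10), the vector given by $\pi$ is undominated.

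As in (i), Theorem 1 yields a sequential lifting $\pi'$ that equals $\pi$ on $F$. Both functions are periodic and have a Lipschitz constant that depends only on $\psi$. Hence $\sup|\pi'-\pi|<\delta$ if the net is fine enough. $\square$

Remark 2 of Conforti et al. (2011) produces an extreme pair from an extreme $\psi$ when $\pi_l$ is a lifting. Theorem 1, Lemma 8, and Theorem 9 give the following statement, which needs no assumption on $\pi_l$.

**Corollary 10.** *Let $\psi$ be extreme for (3). Every undominated vector for finitely many columns is the restriction of a function $\pi$ such that $(\psi,\pi)$ is extreme for (1). Every minimal lifting of $\psi$ is a limit of such functions, uniformly on compact sets.*

For $S=\mathbb Z^n$, the corollary applies whenever $B$ is a maximal lattice-free simplex, since $\psi$ is then extreme (Conforti et al. 2011, §3.2).

### 3.2. A Polynomial Bound for $S=\mathbb Z^n$

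Dickson's lemma alone does not bound the number of rounds. When $S=\mathbb Z^n$, a pigeonhole argument does. Choose a positive integer $Q$ such that $\psi(r)+\psi(-r)<\varepsilon$ whenever $\|r\|_\infty\le1/Q$, and let $K=Q^n$. This number does not depend on the columns or on $\lambda$.

**Theorem 11.** *If $S=\mathbb Z^n$, then Theorem 1 holds with $p\le2\binom{k+K-1}{K-1}$. For fixed $f$ and $\psi$, this bound is polynomial in $k$.*

**Proof.** We may take $W=\mathbb Z^n$. We show that every $m\in\mathbb Z^k_+$ with $\|m\|_1\ge K$ lies above a vector absorbed by the empty list.

Choose a chain of $K+1$ distinct integral vectors between $0$ and $m$. Divide $[0,1)^n$ into $K$ cubes of side $1/Q$. Two vectors of the chain have images under $D$ in the same cube modulo $\mathbb Z^n$. Their difference is a nonzero vector $m'$ with $0\le m'\le m$ and

$$Dm'=r+w,\qquad w\in\mathbb Z^n,\quad\|r\|_\infty\le1/Q.$$

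The vector $z=Gm'+g(-w,0)=g(r,\lambda m')$ is not in $\Omega$, because $\lambda$ is valid. If $\lambda m'<\psi(r)$, then $z$ has a negative coordinate, and all its coordinates are less than $\psi(r)+\psi(-r)<\varepsilon$. This contradicts Lemma 4. Hence $z\ge0$, that is, $Gm'\ge g(w,0)$. Since $g(w,0)\in M_0$, the vector $m'$ is absorbed.

By Lemma 7(i), every vector $m^i$ in the proof of Theorem 1 therefore has $\|m^i\|_1\le K-1$. These vectors are distinct, so there are at most $\binom{k+K-1}{K-1}$ rounds. Each round adds two columns. $\square$

### 3.3. One Binary Basic Variable

We return to the setting of the example, where $\Omega$ is given by (7). The following theorem allows arbitrary real auxiliary columns, placed anywhere in the sequence.

**Theorem 12.** *Let $S=\{0,1\}$, $f=\frac12$, and $\psi(r)=2|r|$. For every $p$ there are rational columns $d_1,d_2$ and an undominated vector $\lambda$ such that no sequence of at most $p$ columns containing $d_1$ and $d_2$ gives them the coefficients $\lambda_1$ and $\lambda_2$. Moreover, $\lambda$ is an extreme point of the set of valid vectors.*

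**Proof.** Define

$$u^0=(-1,2),\qquad u^1=(2,-1),\qquad u^{N+2}=u^N-u^{N+1}.$$

Any two consecutive terms form a basis of the lattice $\Lambda=\{z\in\mathbb Z^2\mid z_1\equiv z_2 \pmod 3\}$. With $\tau=(\sqrt5-1)/2$, the recurrence gives $u^N=\tau^N\xi+(-\tau)^{-N}\eta$ for linearly independent vectors $\xi,\eta$. In particular, $\|u^N\|\to\infty$.

Let $h$ be the linear function with $h(\xi)=1$ and $h(\eta)=0$. Then $h(u^N)=\tau^N$ and

$$3h(z)=(1+2\tau)z_1+(2+\tau)z_2.$$

Because $h(u^1)/h(u^0)$ is irrational, $h$ vanishes at no nonzero rational vector.

The monoid $\Lambda^+=\{z\in\Lambda\mid h(z)\ge0\}$ is admissible. Indeed, every $z\in\Lambda\cap\Omega$ is nonzero and satisfies $z\le-u^0$, $z\le-u^1$, or $z\le0$. In each case $h(z)<0$.

Let $H_N=\mathbb Z_+u^N+\mathbb Z_+u^{N+1}\subseteq\Lambda^+$. Every $z\in\Lambda^+$ lies in $H_N$ for all large $N$. To see this, let $z\ne0$ and write $z=h(z)\xi+\gamma\eta=\alpha_Nu^N+\beta_Nu^{N+1}$. Then

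$$\alpha_N+\tau\beta_N=\tau^{-N}h(z)\to+\infty,\qquad\alpha_N-\beta_N/\tau=(-\tau)^N\gamma\to0.$$

So the integers $\alpha_N$ and $\beta_N$ are eventually positive.

For $N\ge2$, define the $N$th instance by $g(d_1,\lambda_1)=u^N$ and $g(d_2,\lambda_2)=u^{N+1}$. Its data are rational, and $\lambda$ is valid because $H_N$ is admissible. The recurrence gives $u^0=Gm$ and $u^1=Gm'$ for linearly independent integral vectors $m,m'>0$. Both $u^0$ and $u^1$ lie in $\operatorname{cl}(\Omega)$. By (5), every valid $\lambda'$ satisfies $\lambda'm\ge\lambda m$ and $\lambda'm'\ge\lambda m'$. Hence $\lambda$ is undominated and extreme.

**Claim 1.** *If $h(e)<0$, there are $z\in\Lambda^+$ and a neighborhood $U$ of $e$ such that $\mathbb Z_+z+\mathbb Z_+b$ is not admissible whenever $b$ is a positive multiple of a point of $U$.*

Choose a rational vector $w<-e$ close enough to $-e$ that $h(w)>0$. Let $U=\{e'\mid e'+w<0\}$, and let $z\in\Lambda$ be a positive multiple of $w$. For $b$ as in the claim, $b+\alpha z<0$ for some $\alpha>0$, which can be taken rational. Clearing the denominator gives an element of the monoid that lies in $\Omega$. This proves Claim 1.

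**Claim 2.** *If $b\ne0$ and $\Lambda^++\mathbb Z_+b$ is admissible, then $h(b)>0$.*

Claim 1 excludes $h(b)<0$. Suppose that $h(b)=0$. Then $b$ is not rational, so its nonnegative multiples are dense in an infinite closed subgroup of the torus $\mathbb R^2/\Lambda$. This subgroup contains pairs $\pm z\ne0$ arbitrarily close to $0$. Hence there are arbitrarily small vectors $z=z'+\kappa b$, with $z'\in\Lambda$ and $\kappa\in\mathbb Z_+$, that have a negative coordinate.

For small $z$, we have $u^0+z\in\Omega$ if $z_2<0$, and $u^1+z\in\Omega$ if $z_1<0$. But $h(u^i+z')=h(u^i)+h(z)>0$ for $i=0,1$. So both $u^0+z$ and $u^1+z$ lie in $\Lambda^++\mathbb Z_+b$. This contradiction proves Claim 2.

Now suppose that, for every $N\ge2$, some sequence of at most $p$ columns produces the coefficients of the $N$th instance. Append zero columns so that its length is exactly $p$. Let $b^1_N,\dots,b^p_N$ be the images under $g$ of its columns with their coefficients. They generate an admissible monoid that contains $H_N$.

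Pass to a subsequence of values of $N$ along which, for each $j$, either $b^j_N$ converges, or $\|b^j_N\|\to\infty$ and $b^j_N/\|b^j_N\|$ converges. The second case occurs for some $j$, because $u^N$ is among these vectors. Let $J$ be the first such index, and let $e=\lim b^J_N/\|b^J_N\|$.

For $j<J$, let $b^j=\lim b^j_N$. Every element of $\Lambda^+$ eventually lies in $H_N$, and $\Omega$ is open, so $\Lambda^++\mathbb Z_+b^j$ is admissible. By Claim 2, either $h(b^j)>0$ or $b^j=0$. In the latter case, $b^j_N\ge0$ for large $N$ by Lemma 4. Hence there is $\rho>0$ such that the closed convex cone

$$C=\{z\mid h(z)\ge\rho\|z\|\}$$

contains $\mathbb R^2_+$ and, for all large $N$, the vectors $b^1_N,\dots,b^{J-1}_N$.

The $J$th column receives the least possible coefficient, so lowering this coefficient by $1$ makes the list of the first $J$ pairs invalid. Thus, for large $N$, there are $\kappa\ge1$, $z\in C$, and $x\in\{0,1\}$, all depending on $N$, with $\kappa(b^J_N-\mathbf 1)+z<\sigma(x)$. It follows that

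$$\sigma(x)/\kappa+\mathbf 1-b^J_N\in C.$$

Dividing by $\|b^J_N\|$ and passing to the limit gives $-e\in C$. Hence $h(e)<0$.

The element of $\Lambda^+$ supplied by Claim 1 lies in $H_N$ for large $N$. So $H_N+\mathbb Z_+b^J_N$ is not admissible for large $N$. But this monoid is contained in the admissible monoid generated by $b^1_N,\dots,b^p_N$, a contradiction. $\square$

We do not know whether, for $S=\mathbb Z^n$, the number of auxiliary columns can be bounded in terms of $n$ and $k$ alone.
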